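\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Risk Gap between Noisy and Clean Empirical Risk Minimization at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
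Suppose that empirical risk minimization is run on $n$ samples twice, once with the true labels and once after instance and label dependent noise of level $\rho$. For a class of VC dimension $d$, the risks of the two classifiers are known to differ by $O(\rho+\sqrt{d/n})$. This bound does not vanish with the noise, although the two classifiers coincide when $\rho=0$. We ask how fast the gap really vanishes, and we answer with upper and lower bounds that match up to logarithmic factors. In the worst case, the expected absolute gap is of order
\[
\min\big\{\rho d,\ \ \rho d^{3/4}+d^2/n,\ \ \rho+\sqrt{d/n}\big\}.
\]
The expected signed gap obeys the same formula with $d^{1/2}$ in place of $d^{3/4}$. The upper bounds require no margin or realizability condition and allow any way of breaking ties. Thus the estimation error can be removed from the bound, but only at a price: empirical risk minimization can amplify a small noise level by a power of the VC dimension, and we identify this power.
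\end{abstract}

\section{Introduction}\label{sec:intro}

Even a carefully curated data set contains some wrong labels, and a learner who does not know where they are will usually train as if there were none. To decide whether the data are worth cleaning, one needs to compare the resulting classifier with the one that the same procedure would have produced from the correct labels. When wrong labels are rare, this comparison is much finer than the usual comparison with the best classifier in the class, because both runs share the same sampling error.

We study binary classification in which the label $y$ of an instance $x$ is flipped with probability $\rho_y(x)$. This probability is constant in the \textit{random classification noise} (RCN) model \citep{angluin}, and it depends only on $y$ in the \textit{class-conditional noise} (CCN) model \citep{natarajan}. In the \textit{instance and label dependent noise} (ILN) model, it is arbitrary subject to an upper bound $\rho$. \citet{menon} and \citet{cannings} gave conditions under which ignoring instance-dependent noise is consistent. \citet{lee} showed that RCN can act as a regularizer for linear predictors. \citet{zhu} proved nearly matching minimax bounds for empirical risk minimization (ERM) on noisy labels, and \citet{blanc} found the optimal error of randomized classifiers in several adversarial noise models.

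Our starting point is the work of \citet{im}. They considered the \emph{risk gap} between the noisy and the clean empirical risk minimizer in the ILN model and bounded it by an irreducible error plus an estimation error. For the 0-1 loss and a class of VC dimension $d$, their bound is $3\rho+O(\sqrt{d/n})$. They also showed that an excess risk of order $\rho$ cannot be avoided. The refined bound of \citet{zhu} has the same two-term form. For the excess risk, both terms are necessary. For the risk gap this is far from clear, since the gap is exactly zero when $\rho=0$. In the range $\rho\le\sqrt{d/n}$, these bounds do not distinguish one wrong label from $\sqrt{nd}$ wrong labels. Is the risk gap simply $O(\rho)$? If not, is it at least $\rho$ times a factor that does not grow polynomially with $n$? To our knowledge, these questions have not been studied.

The closest results concern the stability of ERM. \citet{kearns} used uniform convergence to show that removing one example changes the risk of ERM by $\tilde O(\sqrt{d/n})$. \citet{caponnetto} showed that the almost-minimizers of the empirical risk over a Donsker class approach one another. Under entropy and strong approximation assumptions, they also showed that the risks of these almost-minimizers agree at a rate faster than $n^{-1/2}$. \citet{belloni} bounded the probability of a near tie between two Gaussian maxima. \citet{hanneke} found an error of order $\rho d$ for realizable learning under targeted poisoning, where, unlike in the ILN model, the corruption may depend on the test point.

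In this paper, we determine the worst-case risk gap for the 0-1 loss, up to logarithmic factors, for every noise level, every sufficiently large $d$ and every $n\ge d$. The answer to the first question is no, and the answer to the second is yes. For $n\ge d^3$, the expected absolute gap passes through the five regimes of Table~\ref{tab}. Each of the first $d$ wrong labels can cost $d/n$. After a plateau, each further one can cost $d^{3/4}/n$, and only the last two regimes are captured by the earlier bound. We also determine the expected signed gap, which measures the average benefit of cleaning the data. It can be smaller than the absolute gap by a factor of $d^{1/4}$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Noise level $\rho$ up to & $d/n$ & $d^{5/4}/n$ & $d^{-1/4}n^{-1/2}$ & $\sqrt{d/n}$ & $1$\\
\midrule
Earlier upper bound & $\sqrt{d/n}$ & $\sqrt{d/n}$ & $\sqrt{d/n}$ & $\sqrt{d/n}$ & $\rho$\\
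Worst-case order & $\rho d$ & $d^2/n$ & $\rho d^{3/4}$ & $\sqrt{d/n}$ & $\rho$\\
\bottomrule
\end{tabular}
\caption{The expected absolute risk gap for $n\ge d^3$, up to logarithmic factors.}
\label{tab}
\end{table}

\paragraph{Organization} Section~\ref{sec:setting} defines the model and the risk gap. Section~\ref{sec:upper} develops the upper bounds, and Section~\ref{sec:lower} gives matching lower bounds. The proofs omitted from these sections are in the appendix.

\section{Problem setting}\label{sec:setting}

Let $(X,Y,\tilde Y)\in\X\times\{-1,+1\}^2$ have distribution $D$. Given $(X,Y)$, the noisy label $\tilde Y$ equals $-Y$ with probability $\rho_Y(X)$ and equals $Y$ otherwise. We write $P$ and $\tilde P$ for the laws of $Z=(X,Y)$ and $\tilde Z=(X,\tilde Y)$, and we set $\eta(x)=\PP(Y=1\mid X=x)$ and $\tilde\eta(x)=\PP(\tilde Y=1\mid X=x)$. We use the noise condition of \citet{im}.

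\begin{assumption}\label{as:noise}
There is $\rho\in(0,1)$ such that $\rho_+(x)+\rho_-(x)\le\rho$ for all $x\in\X$.
\end{assumption}

\begin{assumption}\label{as:vc}
The class $\F$ consists of functions $\X\to\{-1,+1\}$ and has VC dimension at most $d$, where $1\le d\le n$.
\end{assumption}

For $z=(x,y)$, let $\ell_f(z)=\one\{f(x)\ne y\}$. The risk under a distribution $Q$ is $\R_Q(f)=Q\ell_f$, where $Q\phi$ denotes $\int\phi\,dQ$. The clean risk $\R=\R_P$ and the noisy risk $\tilde\R=\R_{\tilde P}$ satisfy $|\R-\tilde\R|\le\rho$. The number of errors on a sample $s$ is $L_s(f)=\sum_{z\in s}\ell_f(z)$, and $s+z$ denotes $s$ with $z$ appended. As usual, all suprema over $\F$ and all selections from $\F$ are assumed to be measurable.

An \emph{ERM rule} is any map $A$ with $A(s)\in\argmin_{\F}L_s$. Draw $n$ independent triples from $D$, and let $S_n$ and $\tilde S_n$ be the resulting clean and noisy samples. The clean estimator is $f_n=A(S_n)$, the noisy estimator is $\tilde f_n=A(\tilde S_n)$, and the risk gap is
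\[
\Delta_n=\R(\tilde f_n)-\R(f_n).
\]
Our results are expressed through the function
\[
\Psi_\alpha(\rho,d,n)=\min\Big\{\rho d,\ \ \rho d^{\alpha}+\frac{d^2}{n},\ \ \rho+\sqrt{\frac dn}\Big\}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

\section{Risk gap at small noise levels}\label{sec:upper}

A few wrong labels can change the output of ERM only when several classifiers have nearly the same training error. We therefore study how much the true risk varies over the set
\[
V_k(s)=\{f\in\F: L_s(f)\le\min L_s+k\}.
\]
For a function $\phi$ on $\F$, let $\osc(\phi;V)=\sup_V\phi-\inf_V\phi$.

\subsection{Upper bound analysis}

In the following three lemmas, $\F$ is finite and $\Lambda$ is any number with $\Lambda\ge\log(en|\F|)$. We begin with exact ties, allowing a fixed penalty $\theta$ to be added to the training error.

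\begin{lemma}\label{lem:tie}
Let $Q$ be any distribution, let $S\sim Q^n$, and let $\theta:\F\to\{0,1,\dots,\lfloor\sqrt n\rfloor\}$ be fixed. Then
\[
\E\,\osc\big(\R_Q+\theta/n;\ \argmin(L_S+\theta)\big)\le \frac{C\Lambda}{n}.
\]
\end{lemma}

When $\theta=0$ and some classifier has zero risk, this is the classical fast rate for consistent classifiers. In general, all empirical minimizers may have excess risk of order $\sqrt{\Lambda/n}$, yet their risks still agree with one another at the fast rate. The proof conditions on the identity of the minimizer. It bounds the effect of this conditioning on a single example by entropy, as in the proof of Chang's inequality by \citet{imr}. Choosing the penalty at random extends the bound to near ties.

\begin{lemma}\label{lem:near}
Let $S\sim Q^n$. For every integer $k\ge1$ and every $t>0$,
\[
\PP\big(\osc(\R_Q;V_k(S))>t\big)\le\frac{Ck\Lambda}{nt}.
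\]
\end{lemma}

About $n\rho$ labels are flipped, so these lemmas lead to a gap of order $\rho\Lambda$. To do better, we show that the sets $V_k$ of two coupled samples usually intersect already for $k$ much smaller than the number of changed examples. The analysis uses the Gibbs distribution $\pi_s(f)\propto e^{-L_s(f)}$ on $\F$ and its average $\bar\pi_Q=\E_{s\sim Q^{n-1}}\pi_s$.

\begin{lemma}\label{lem:couple}
Let $Z=(X,Y)\sim Q$ and $Z'=(X',Y')\sim Q'$ be coupled so that $\PP(Z\ne Z'\mid X)\le\delta$ and $\PP(Z\ne Z'\mid X')\le\delta$. Let $(S,S')$ consist of $n$ independent copies of $(Z,Z')$, and set
\[
B=n\,\big|(\bar\pi_Q-\bar\pi_{Q'})(\R_{Q'}-\R_Q)\big|.
\]
Then every ERM rule satisfies
\[
\E\big|\R_Q(A(S'))-\R_Q(A(S))\big|\le C\Big(\delta+\frac{\Lambda^2\log(en)}{n}+\sqrt B\,\Big(\frac\Lambda n\Big)^{3/4}\Big).
\]
\end{lemma}

The quantity $B$ is small when $Q^n$ and $Q'^n$ are hard to distinguish. This can fail for $P$ and $\tilde P$, because a single flip may be detectable when the clean labels are deterministic. We therefore pass through a reweighting of $P$ that is statistically close to $P$ and has almost the same risk function as $\tilde P$. This gives our main theorem.

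\begin{theorem}\label{thm:upper}
Consider the ILN model under Assumptions~\ref{as:noise} and~\ref{as:vc}, and let $\bar d=d\log(en)$. For every ERM rule,
\begin{align*}
\E|\Delta_n|&\le C\min\Big\{\rho\bar d,\ \ \rho\bar d^{\,3/4}+\frac{\bar d^{\,2}\log(en)}{n},\ \ \rho+\sqrt{\frac dn}\Big\},\\
|\E\Delta_n|&\le C\min\Big\{\rho\bar d,\ \ \rho\bar d^{\,1/2}+\frac{\bar d^{\,2}\log(en)}{n},\ \ \rho+\sqrt{\frac dn}\Big\}.
\end{align*}
In particular, $\E|\Delta_n|\le C\Psi_{3/4}\log^3(en)$ and $|\E\Delta_n|\le C\Psi_{1/2}\log^3(en)$.
\end{theorem}

The last entry in each minimum is the bound of \citet{im}. The first entry has no estimation error, so the gap is controlled by the noise level at every sample size.

\subsection{Applications}

We first specialize the theorem to a familiar class.

\begin{example}
Let $\F$ be the class of halfspaces in $\mathbb R^p$, so that $d=p+1$. Suppose that each label is wrong with probability at most $k/n$. Then $\E|\Delta_n|\le Ckp\log(en)/n$ for every distribution, however badly a halfspace fits it. For fixed $k$ and $p$, this is almost the square of the earlier bound of order $n^{-1/2}$.
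\end{example}

Lemma~\ref{lem:near} also covers errors that are chosen after the sample has been seen.

\begin{proposition}\label{prop:adv}
Under Assumption~\ref{as:vc}, let $k\ge1$. Let $W$ be the supremum of $|\R(f')-\R(f)|$ over all minimizers $f$ of $L_{S_n}$ and all minimizers $f'$ of $L_{s}$, where $s$ ranges over the samples that differ from $S_n$ in at most $k$ examples. Then $\E W\le Ckd\log^2(en)/n$.
\end{proposition}

In particular, using different ERM rules for the clean and the noisy estimator adds at most $Cd\log^2(en)/n$ to the bounds of Theorem~\ref{thm:upper}.

\section{Lower bound analysis}\label{sec:lower}

We now show that every term in Theorem~\ref{thm:upper} is needed. Noise that affects only one class, at a constant rate, is enough for this purpose.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ such that, for all $n\ge d\ge d_0$ and $\rho\in(0,1)$,
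\[
\sup\,\E|\Delta_n|\ge c\,\Psi_{3/4}(\rho,d,n)\qquad\text{and}\qquad\sup\,\E\Delta_n\ge c\,\Psi_{1/2}(\rho,d,n).
\]
The suprema are taken over classes of VC dimension at most $d$, ERM rules, and CCN models that satisfy Assumption~\ref{as:noise}.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine both worst cases up to logarithmic factors. For example, noise of level $d^{-1/4}n^{-1/2}$ can already change the risk by as much as the entire estimation error $\sqrt{d/n}$.

\subsection{Proof of Theorem \ref{thm:lower}}

Both main constructions use groups of $e^{\Theta(d)}$ classifiers with independent errors, as in the random energy model of \citet{derrida}. The training error of one classifier fluctuates on the scale $\sqrt n$, but the minimum over a group fluctuates only on the scale $\sqrt{n/d}$. This is a standard instance of superconcentration \citep{chatterjee}. We choose the group sizes so that groups whose risks differ by order $\sqrt{d/n}$ are almost tied.

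The first construction has two groups, and the worse group is able to memorize order $d$ flipped labels.

\begin{lemma}\label{lem:two}
For $n\ge d\ge d_0$ and $\rho\in(0,1)$, there are a class of VC dimension at most $d$, a clean distribution and an ERM rule such that the noise $(\rho_+,\rho_-)=(\rho,0)$ gives
\[
\E\Delta_n\ge c\min\big\{\rho d,\ d^2/n,\ \sqrt{d/n}\big\}.
\]
\end{lemma}

In the second construction, good and bad groups alternate, and the fraction of positive labels in the sample decides which group wins. One standard deviation of this fraction has room for order $d^{1/4}$ groups. This is the source of the exponent $3/4$.

\begin{lemma}\label{lem:many}
Let $d\ge d_0$, $n\ge d^3$ and $\alpha\in\{1/2,3/4\}$. There are a class of VC dimension at most $d$, a clean distribution and a level $\rho_0\le n^{-1/2}$ with $\rho_0\asymp d^{1/2-\alpha}n^{-1/2}$ such that the noise $(\rho_+,\rho_-)=(0,\rho_0)$ gives, for every ERM rule,
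\[
\E\Delta_n\ge c\sqrt{d/n}\quad\text{if }\alpha=1/2,\qquad\qquad \E|\Delta_n|\ge c\sqrt{d/n}\quad\text{if }\alpha=3/4.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Gamma_{3/4}$ and $\Gamma_{1/2}$ denote the two suprema, so that $\Gamma_{3/4}\ge\Gamma_{1/2}$. We have $\Psi_\alpha\le T_1+T_2+\rho$, where
\[
T_1=\min\{\rho d,\ d^2/n,\ \sqrt{d/n}\},\qquad T_2=\min\{\rho d^\alpha,\ \sqrt{d/n}\}.
\]
It suffices to bound each of the three terms by $C\Gamma_\alpha$. Lemma~\ref{lem:two} does so for $T_1$.

If $n\le d^3$, then $T_2\le T_1$. If $n>d^3$, take the instance of Lemma~\ref{lem:many}, which settles the case $\rho\ge\rho_0$. For $\rho<\rho_0$, we divide its noise into small steps. Let $K=\lceil2\rho_0/\rho\rceil$ and define $\rho_1$ by $(1-\rho_1)^K=1-\rho_0$. Then $K\rho_1\le2\rho_0$, and hence $\rho_1\le\rho$. Applying the noise $(0,\rho_1)$ successively $K$ times produces samples $S^0=S_n,\dots,S^K=\tilde S_n$, with corresponding risks $\R^0,\dots,\R^K$. Step $j$ is itself an admissible CCN model, and its gap is
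\[
\Delta^j=\R^j(A(S^{j+1}))-\R^j(A(S^j)).
\]
Since $|\R^{j+1}-\R^j|\le\rho_1$ and $|\R^K-\R^0|\le\rho_0$, telescoping gives $|\Delta_n-\sum_{j<K}\Delta^j|\le3\rho_0$. Therefore one of the steps shows that
\[
\Gamma_\alpha\ge\frac{c\sqrt{d/n}-3\rho_0}{K}\ge c'\rho d^\alpha,
\]
where we used $\rho_0\le n^{-1/2}$, $d\ge d_0$ and $K\le3\rho_0/\rho$.

Finally, if $\rho\le\sqrt{d/n}$, then $\rho\le T_2$. Otherwise, take a single instance, the two constant classifiers, $\eta=1/2-\rho/8$ and the noise $(0,\rho)$. Then $\tilde\eta\ge1/2+3\rho/8$. As $n\rho^2\ge d_0$, Hoeffding's inequality shows that each of the events $f_n=-1$ and $\tilde f_n=+1$ has probability at least $3/4$. The two risks differ by $\rho/4$, so $\E\Delta_n\ge\rho/8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithmic factors, how much instance and label dependent noise can change the 0-1 risk of ERM. The gap vanishes linearly with the noise level at every sample size. Depending on the regime, however, ERM can amplify the noise by a factor of $d$ or $d^{3/4}$, with $d^{1/2}$ replacing $d^{3/4}$ for the signed gap. We have not found the exact logarithmic factors. Our lower bounds use specially constructed classes, so the amplification for halfspaces may be smaller. The proof of Lemma~\ref{lem:tie} relies on the loss taking only two values, which leaves the case of surrogate losses open.

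\newpage
\appendix
\section{Proofs}

For an i.i.d.\ sample $s$ of size $m$ from $Q$, let $\varepsilon(s)=\sup_{f}|L_s(f)/m-\R_Q(f)|$. A class of VC dimension at most $d$ satisfies $\E\varepsilon(s)\le C\sqrt{d/m}$ \citep[Section~8.3]{vershynin}.

All our bounds for finite classes are trivial when $n=1$ or $\Lambda>n$, so we assume $n\ge2$ and $\Lambda\le n$ when proving them. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:unif}
\E\varepsilon(s)\le C\sqrt{\Lambda/n}\quad\text{if }|m-n|\le1,\qquad\quad \PP\big(\varepsilon(s)>\sqrt{\Lambda/n}\big)\le1/n\quad\text{if }m=n.
\end{equation}
We also use the following fact. If $L$ is integer valued and $\chi$ is $\{0,1\}$-valued, then
\begin{equation}\label{eq:meet}
\argmin L\ \cap\ \argmin(L+\chi)\ne\emptyset.
\end{equation}
Indeed, a minimizer of $\chi$ over $\argmin L$ belongs to both sets.

\subsection{Proof for Lemma \ref{lem:tie}}
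\begin{proof}
Let $\R^\theta=\R_Q+\theta/n$, and order $\F$ by nonincreasing $\R^\theta$. For a sample $s$ of any size, let $G(s)$ be the first minimizer of $L_s+\theta$. Because the losses lie in $\{0,1\}$,
\begin{equation}\label{eq:mono}
\begin{aligned}
\ell_g(z)=0\ \text{ and }\ G(s)=g\quad&\Longrightarrow\quad G(s+z)=g,\\
\ell_g(z)=1\ \text{ and }\ G(s+z)=g\quad&\Longrightarrow\quad G(s)=g.
\end{aligned}
\end{equation}
In this proof, $S_m=(Z_1,\dots,Z_m)$ is i.i.d.\ from $Q$. Let $\hat g=G(S_n)$, and let $\hat f$ be the last minimizer of $L_{S_n}+\theta$. We must bound $\E[\R^\theta(\hat g)-\R^\theta(\hat f)]$.

Let $p_g^-$, $p_g$ and $p_g^+$ be the probabilities of $G(S_m)=g$ for $m=n-1$, $n$ and $n+1$. Define
\[
r_g(z)=\frac{\PP(G(S_{n-1}+z)=g)}{p_g},\qquad r_g^+(z)=\frac{\PP(G(S_n+z)=g)}{p_g^+},
\]
with the value $1$ when the denominator vanishes. Given $\hat g=g$, each of $Z_1,\dots,Z_n$ has density $r_g$ with respect to $Q$.

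\emph{Step 1: the densities are close to one.} The law of $S_n$ given $\hat g=g$ has relative entropy $\log(1/p_g)$ with respect to $Q^n$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With $\varphi(r)=r\log r-r+1$, it follows that $Q\varphi(r_g)\le\log(1/p_g)/n$. The same argument applies to $r_g^+$, so
\begin{equation}\label{eq:ent}
\sum_gp_g\,Q\varphi(r_g)\le\frac\Lambda n,\qquad\sum_gp_g^+\,Q\varphi(r_g^+)\le\frac\Lambda n.
\end{equation}
Set $v_g=(1-r_g)_+$, $v_g^+=(1-r_g^+)_+$ and $u_g=\min\{(r_g-1)_+,1\}$. The elementary inequality $\min\{x^2,|x|\}\le3\varphi(1+x)$ yields
\begin{equation}\label{eq:phi}
v_g^2\le3\varphi(r_g),\quad (v_g^+)^2\le3\varphi(r_g^+),\quad u_g\cdot(r_g-1)\le3\varphi(r_g),\quad(r_g-1)_+\le u_g+3\varphi(r_g).
\end{equation}

\emph{Step 2: changing the sample size.} We use the link between stability and generalization \citep{bousquet}. By \eqref{eq:mono},
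\[
\one\{G(S_m)\ne G(S_{m+1})\}=\ell_{G(S_m)}(Z_{m+1})-\ell_{G(S_{m+1})}(Z_{m+1}).
\]
The first term on the right has mean $\E\R_Q(G(S_m))\le\min\R_Q+2\E\varepsilon(S_m)+\sqrt n/m$. By symmetry, the mean of the second is the expected training error rate of $G(S_{m+1})$, which is at least $\min\R_Q-\E\varepsilon(S_{m+1})$. Taking $m=n-1$ and $m=n$, we get $\sum_g(p_g-p_g^\pm)_+\le C\sqrt{\Lambda/n}$.

If $p_g\ge e^{-\Lambda}$, Pinsker's inequality gives $Q|r_g-1|\le\sqrt{2\Lambda/n}$. The remaining $p_g$ sum to at most $1/n$. Hence
\begin{equation}\label{eq:size}
\sum_g(p_g-p_g^\pm)_+\,Q|r_g-1|\le C\Lambda/n.
\end{equation}

\emph{Step 3: comparing the risks.} On the event $\hat g=g$, we have $L_{S_n}(g)+\theta(g)\le L_{S_n}(f)+\theta(f)$ for every $f$. When $p_g>0$, taking conditional expectations gives $Q(r_g(\ell_g-\ell_f))+(\theta(g)-\theta(f))/n\le0$. Equivalently,
\[
\R^\theta(g)-\R^\theta(f)\le Q\big((1-r_g)(\ell_g-\ell_f)\big)\qquad\text{for all }f\in\F.
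\]
This inequality is deterministic, so we may apply it to $(\hat g,\hat f)$. Let $D_1=\{\ell_{\hat g}=1,\ell_{\hat f}=0\}$ and $D_2=\{\ell_{\hat g}=0,\ell_{\hat f}=1\}$. By \eqref{eq:phi},
\begin{equation}\label{eq:split}
\R^\theta(\hat g)-\R^\theta(\hat f)\le Q(v_{\hat g}\one_{D_1})+Q(u_{\hat g}\one_{D_2})+3Q\varphi(r_{\hat g}).
\end{equation}
The last term has mean at most $3\Lambda/n$ by \eqref{eq:ent}.

\emph{Step 4: adding an example.} The classifiers $\hat g$ and $\hat f$ are tied, so $z\in D_1$ implies $G(S_n+z)\ne\hat g$. Using the second line of \eqref{eq:mono},
\begin{align*}
\E\,Q(v_{\hat g}\one_{D_1})&\le\sum_g\int_{\{\ell_g=1\}}v_g(z)\,\PP\big(G(S_n)=g,\ G(S_n+z)\ne g\big)\,Q(dz)\\
&=\sum_g\int_{\{\ell_g=1\}}v_g\,(p_g-p_g^+r_g^+)\,dQ.
\end{align*}
Now $p_g-p_g^+r_g^+\le(p_g-p_g^+)_++\min\{p_g,p_g^+\}v_g^+$. By \eqref{eq:ent}--\eqref{eq:size}, the sum is therefore at most
\[
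\sum_g\Big[(p_g-p_g^+)_+Qv_g+\tfrac12p_gQ(v_g^2)+\tfrac12p_g^+Q\big((v_g^+)^2\big)\Big]\le C\Lambda/n.
\]

\emph{Step 5: removing an example.} Let $Q_n$ be the empirical measure of $S_n$. A fixed function $\phi$ with values in $[0,1]$ satisfies $e^{-\phi}\le1-\phi/2$, and hence $\E\exp(n(Q\phi/2-Q_n\phi))\le1$. Apply this to the at most $|\F|^2$ functions $u_g\one\{\ell_g=0,\ell_f=1\}$. By Jensen's inequality, the maximum of $Q\phi/2-Q_n\phi$ over them has mean at most $2\Lambda/n$. Since $(\hat g,\hat f)$ is a symmetric function of the sample,
\[
\E\,Q(u_{\hat g}\one_{D_2})\le2\,\E\big[u_{\hat g}(Z_n)\one\{Z_n\in D_2\}\big]+4\Lambda/n.
\]
If $Z_n\in D_2$, then $\hat f$ is strictly better than $\hat g$ on $S_{n-1}$, so $G(S_{n-1})\ne\hat g$. By the first line of \eqref{eq:mono} and \eqref{eq:ent}--\eqref{eq:size}, the expectation on the right is at most
\[
\sum_g\int_{\{\ell_g=0\}}u_g\,(p_gr_g-p_g^-)\,dQ\le\sum_g\Big[p_gQ\big(u_g\cdot(r_g-1)\big)+(p_g-p_g^-)_+Qu_g\Big]\le C\Lambda/n.
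\]
Thus each term of \eqref{eq:split} has mean at most $C\Lambda/n$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:near}}
\begin{proof}
The oscillation is at most $k/n+2\varepsilon(S)$. For $k>\sqrt n$, the claim thus follows from \eqref{eq:unif} and Markov's inequality.

Suppose $k\le\sqrt n$. Partition the real line into intervals of length $t/4$. Mark each interval with probability $1/2$, independently of the other intervals and of $S$. Let $\chi(f)$ indicate that $\R_Q(f)$ lies in a marked interval, and define
\[
V^j=\argmin(L_S+j\chi),\qquad \R^j=\R_Q+j\chi/n,\qquad W_j=\osc(\R^j;V^j).
\]
Conditioning on the marks, Lemma~\ref{lem:tie} gives $\E W_j\le C\Lambda/n$ for $0\le j\le k$.

Fix a sample with $\osc(\R_Q;V_k(S))>t$, and fix $g_0\in V^0$. Some $f\in V_k(S)$ has $|\R_Q(f)-\R_Q(g_0)|>t/2$. With probability $1/16$, the interval containing $\R_Q(g_0)$ and its two neighbors are marked, while the interval containing $\R_Q(f)$ is not. On this event, $f$ beats every marked classifier under the penalty $(k+1)\chi$. Every $g\in V^{k+1}$ then has $\chi(g)=0$, and so $|\R_Q(g)-\R_Q(g_0)|\ge t/4$.

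By \eqref{eq:meet}, we can choose $g_j\in V^{j-1}\cap V^j$ for $1\le j\le k+1$. Since $|\R^j-\R^{j-1}|\le1/n$, on the same event we have
\[
t/4\le|\R^k(g_{k+1})-\R^0(g_0)|\le\sum_{j=0}^kW_j+\frac kn.
\]
The right side has mean at most $Ck\Lambda/n$. Markov's inequality now gives
\[
\tfrac1{16}\,\PP\big(\osc(\R_Q;V_k(S))>t\big)\le\frac{4Ck\Lambda}{nt}.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:couple}}
\begin{proof}
\emph{Step 1: one example barely moves the Gibbs distribution.} The entropy of $\pi_s$ is at most $\log|\F|$, which implies $\pi_s(L_s)\le\min L_s+\Lambda$. Together with \eqref{eq:unif}, this gives
\begin{equation}\label{eq:gibbs}
\bar\pi_Q(\R_Q)\le\min\R_Q+C\sqrt{\Lambda/n}.
\end{equation}
For $z=(x,y)$, write $\ell(z)$ for the function $f\mapsto\ell_f(z)$, and let $a=\pi_s(\ell(z))$. The number $\nu_s(x)=a(1-a)$ does not depend on $y$. A direct calculation shows that
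\begin{equation}\label{eq:tv}
\TV(\pi_s,\pi_{s+z})=\pi_s(\ell(z))-\pi_{s+z}(\ell(z))=\frac{(1-e^{-1})a(1-a)}{1-a+a/e}\in\big[\tfrac12\nu_s(x),\,2\nu_s(x)\big].
\end{equation}
Let $S^-$ be $S$ without its last example $Z_n=(X_n,Y_n)$. By symmetry, \eqref{eq:unif} and \eqref{eq:gibbs},
\begin{equation}\label{eq:nu}
\E\,\nu_{S^-}(X_n)\le2\big(\bar\pi_Q(\R_Q)-\E\,\pi_S(L_S)/n\big)\le C\sqrt{\Lambda/n}.
\end{equation}

\emph{Step 2: the two Gibbs distributions are close.} Let
\[
\mathcal J=\KL(\pi_S\|\pi_{S'})+\KL(\pi_{S'}\|\pi_S)=(\pi_S-\pi_{S'})(L_{S'}-L_S).
\]
By symmetry, $\E\,\pi_S(L_{S'}-L_S)=n\,\E\,\pi_S(\ell(Z_n')-\ell(Z_n))$. Replacing $\pi_S$ by $\pi_{S^-}$ turns this into $n\bar\pi_Q(\R_{Q'}-\R_Q)$. By \eqref{eq:tv} and \eqref{eq:nu}, the replacement costs at most
\[
4n\,\E\big[\one\{Z_n\ne Z_n'\}\,\nu_{S^-}(X_n)\big]\le C\delta\sqrt{n\Lambda}.
\]
The same argument applies to $\pi_{S'}$. Hence $\E\mathcal J\le B_1:=B+C\delta\sqrt{n\Lambda}$.

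\emph{Step 3: the near-minimizers intersect.} Let $k\ge6\Lambda$ be an integer. Every sample $s$ satisfies $\pi_s(V_k(s)^c)\le|\F|e^{-k}\le e^{-k/2}$. Suppose that $V_k(S)$ and $V_k(S')$ are disjoint. Then $V_k(S')$ has mass at least $1/2$ under $\pi_{S'}$ and at most $e^{-k/2}$ under $\pi_S$. The data processing inequality gives $\mathcal J\ge k/4-\log2\ge k/8$. The two sets are therefore disjoint with probability at most $8B_1/k$.

Let $\Xi=|\R_Q(A(S'))-\R_Q(A(S))|$. Since $|\R_Q-\R_{Q'}|\le\delta$, whenever the sets intersect we have
\[
\Xi\le2\delta+\osc(\R_Q;V_k(S))+\osc(\R_{Q'};V_k(S')).
\]
Applying Lemma~\ref{lem:near} with $k=\lceil6\Lambda+\sqrt{B_1nt/\Lambda}\rceil$, we obtain
\[
\PP(\Xi>2\delta+t)\le\frac{Ck\Lambda}{nt}+\frac{8B_1}{k}\le C\Big(\frac{\Lambda^2}{nt}+\sqrt{\frac{B_1\Lambda}{nt}}\Big).
\]
Also $\Xi\le2\delta+2\max\{\varepsilon(S),\varepsilon(S')\}$, so this probability is at most $2/n$ for $t\ge2\sqrt{\Lambda/n}$. As $\Xi\le1$, integrating over $1/n\le t\le2\sqrt{\Lambda/n}$ gives
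\[
\E\,\Xi\le C\Big(\delta+\frac{\Lambda^2\log(en)}n+\sqrt{B_1}\,(\Lambda/n)^{3/4}\Big).
\]
Finally, $(\delta\sqrt{n\Lambda})^{1/2}(\Lambda/n)^{3/4}=\sqrt{\delta\Lambda^2/n}\le\delta+\Lambda^2/n$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
The third entry of each minimum follows from $|\Delta_n|\le2\rho+2\varepsilon(S_n)+2\varepsilon(\tilde S_n)$. We prove the other entries for finite classes in Steps 1 and 2, and pass to VC classes in Step 3. The case $n=1$ is trivial because $\E|\Delta_1|\le\rho$.

\emph{Step 1: flipping the labels one at a time.} Let $\tau_1,\dots,\tau_n$ be uniform on $[0,1]$ and independent of each other and of the data. Let $S^t$ contain $\tilde Z_i$ if $\tau_i\le t$ and $Z_i$ otherwise, and let $P_t=(1-t)P+t\tilde P$. The function $t\mapsto\R_{P_t}(A(S^t))$ starts at $\R(f_n)$ and ends at $\tilde\R(\tilde f_n)$. It can jump only at the times $\tau_i$ with $Z_i\ne\tilde Z_i$, and it is $\rho$-Lipschitz between them.

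Condition on $\tau_i=t$ and $(Z_i,\tilde Z_i)=(z,\tilde z)$. The other examples of $S^t$ form a sample $s\sim P_t^{n-1}$. By \eqref{eq:meet}, both $\argmin L_{s+z}$ and $\argmin L_{s+\tilde z}$ intersect $\argmin L_s$. The absolute jump is thus at most the sum of the oscillations of $\R_{P_t}$ over these three sets. By Lemma~\ref{lem:tie} with the penalties $\ell(z)$, $\ell(\tilde z)$ and $0$, its conditional mean is at most $C\Lambda/n$. The expected number of flips is at most $n\rho$, so
\begin{equation}\label{eq:first}
\E|\Delta_n|\le2\rho+n\rho\cdot C\Lambda/n\le C'\rho\Lambda.
\end{equation}

\emph{Step 2: an intermediate distribution.} We may assume $\rho\le1/8$. Let $w=2(\tilde\eta-\eta)$ and $\kappa=\E[Yw(X)]$, so that $|w|\le2\rho$ and $|\kappa|\le2\rho$. Define $P^\circ$ by
\[
\frac{dP^\circ}{dP}(x,y)=1+yw(x)-\kappa,
\]
and let $\R^\circ$ be its risk. From $\ell_f(x,y)=(1-yf(x))/2$, we get $\tilde\R(f)-\R(f)=-\frac12\E[w(X)f(X)]$ and
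\begin{equation}\label{eq:circ}
\R^\circ-\tilde\R=\kappa\,(1/2-\R).
\end{equation}
In particular, $|\R^\circ-\R|\le2\rho$. Moreover $\KL(P^\circ\|P)\le\operatorname{Var}(Yw(X))\le4\rho^2$, so Pinsker's inequality gives
\begin{equation}\label{eq:close}
\TV\big((P^\circ)^m,P^m\big)\le2\rho\sqrt n\qquad\text{for }m\le n.
\end{equation}

We can write $P^\circ=(1-4\rho)P+4\rho P'$ for a probability measure $P'\le2P$. Using an independent coin, let $Z^\circ=Z$ with probability $1-4\rho$, and otherwise redraw $Z^\circ$ independently from $P'$. The probability of a redraw is $4\rho$ given $X$, and it is at most $8\rho/(1-4\rho)\le16\rho$ given $X^\circ$. Hence both $(Z,Z^\circ)$ and $(\tilde Z,Z^\circ)$ satisfy the hypothesis of Lemma~\ref{lem:couple} with $\delta=17\rho$. Let $S^\circ$ be the resulting sample, and let $f^\circ=A(S^\circ)$.

For the pair $(\tilde Z,Z^\circ)$, equations \eqref{eq:circ} and \eqref{eq:gibbs} give
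\[
B=n|\kappa|\,\big|\bar\pi_{\tilde P}(\R)-\bar\pi_{P^\circ}(\R)\big|\le Cn\rho\big(\sqrt{\Lambda/n}+\rho\big).
\]
Thus $\sqrt B(\Lambda/n)^{3/4}\le C(\sqrt{\rho\Lambda^2/n}+\rho\Lambda^{3/4}n^{-1/4})$. Since $\Lambda\le n$ and $|\R-\tilde\R|\le\rho$, Lemma~\ref{lem:couple} yields
\begin{equation}\label{eq:half}
\E\big|\R(\tilde f_n)-\R(f^\circ)\big|\le C\big(\rho\Lambda^{1/2}+\Lambda^2\log(en)/n\big).
\end{equation}
For the pair $(Z,Z^\circ)$, equation \eqref{eq:close} gives $\TV(\bar\pi_P,\bar\pi_{P^\circ})\le2\rho\sqrt n$. Hence $B\le8\rho^2n^{3/2}$, and
\begin{equation}\label{eq:threequarter}
\E\big|\R(f^\circ)-\R(f_n)\big|\le C\big(\rho\Lambda^{3/4}+\Lambda^2\log(en)/n\big).
\end{equation}
Finally, by \eqref{eq:unif}, each of $\R(f^\circ)-\min\R$ and $\R(f_n)-\min\R$ lies in $[0,2\sqrt{\Lambda/n}+4\rho]$ with probability at least $1-1/n$. They are the same function of $S^\circ$ and of $S_n$, so \eqref{eq:close} gives
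\begin{equation}\label{eq:mean}
\big|\E\R(f^\circ)-\E\R(f_n)\big|\le\big(2\sqrt{\Lambda/n}+4\rho\big)\min\{1,2\rho\sqrt n\}+1/n\le C\big(\rho\Lambda^{1/2}+1/n\big).
\end{equation}
Adding \eqref{eq:half} to \eqref{eq:threequarter} and to \eqref{eq:mean} proves the two middle entries, with $\Lambda$ in place of $\bar d$.

\emph{Step 3: VC classes.} Draw a pool of $n^3$ independent instances with the law of $X$. Let $D'$ select one of them uniformly and label it according to $D$, and let $\R'$ be its clean risk. Given the pool, $D'$ satisfies Assumption~\ref{as:noise}. By Sauer's lemma, $\F$ has at most $(n^3+1)^d$ restrictions to the pool. Steps 1 and 2 therefore apply to $D'$ with $\Lambda=C\bar d$.

The function $\R'$ is the conditional expectation of an empirical risk on $n^3$ examples, so $\E\sup_\F|\R'-\R|\le C\sqrt{d/n^3}\le C/n$. With probability at least $1-1/n$, a sample of size $n$ from $D'$ uses distinct pool indices. Conditionally on this event alone, it has law $D^n$. Passing from $D'$ to $D$ thus changes $\E|\Delta_n|$ and $\E\Delta_n$ by at most $C/n$. This error is absorbed by the middle entries, and also by \eqref{eq:first} when $\rho\ge1/n$.

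When $\rho<1/n$, multiply both noise functions by $1/(n\rho)$ to obtain a model of level $1/n$. Given the clean sample, consider a pattern of $j\ge1$ flips. Its original probability is at most $(n\rho)^j(1-1/n)^{-n}\le4n\rho$ times its new probability. The gap vanishes when $j=0$, so $\E|\Delta_n|\le4n\rho\cdot C\bar d/n=4C\rho\bar d$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:adv}}
\begin{proof}
Both $f$ and $f'$ lie in $V_{2k}(S_n)$, so $W\le\osc(\R;V_{2k}(S_n))$. For a finite class, integrating Lemma~\ref{lem:near} over $t\in[1/n,1]$ bounds the mean of this oscillation by $Ck\Lambda\log(en)/n$. The pool argument in Step 3 of Section~\ref{app:upper} extends the bound to VC classes, with $\Lambda=C\bar d$ and an additional error of $C/n$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:two}}

In this proof and the next, $h=c_0\sqrt d$ for a sufficiently small absolute constant $c_0$. The constant $d_0$ is chosen last, so $h$ may be assumed to be large.

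\begin{proof}
\emph{Step 1: minima of binomials.} Let $\lambda=h/\sqrt n\le c_0$ and $m=\lfloor n/2-2n\lambda\rfloor$. Set $p_0=1/2-\lambda$ and $p_1=1/2$. For $i\in\{0,1\}$, let $\beta_i$ be the mass function of $\Bin(n,p_i)$, and let $N_i=\lceil\lambda/\beta_i(m)\rceil$. Stirling's formula gives $e^{-Ch^2}\le\sqrt n\,\beta_i(m)\le C$. Hence $h/C\le N_i\le e^{Ch^2}$, with $C$ independent of $c_0$. The ratio
\[
\frac{\beta_i(t)}{\beta_i(t-1)}=1+\frac{(n+1)p_i-t}{t(1-p_i)}
\]
decreases in $t$. For $|t-m|\le2/\lambda+1$, the numerator of the last fraction lies in $[n\lambda/2,3n\lambda]$, because $1/\lambda=n\lambda/h^2$. Its denominator lies in $[n/5,n/2]$. The ratio then lies in $[1+\lambda,1+15\lambda]$.

For integers $t$ with $|t-m|\le2/\lambda$, it follows that $N_i\beta_i(t)\asymp\lambda$ and
\[
\sum_{t'\le t}\beta_i(t')\le(1+1/\lambda)\beta_i(t)\le C/N_i\le1/2.
\]
The minimum $M_i$ of $N_i$ independent $\Bin(n,p_i)$ variables therefore satisfies
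\begin{equation}\label{eq:local}
\PP(M_i=t)\ge N_i\beta_i(t)(1-C/N_i)^{N_i-1}\ge c\lambda\qquad\text{for }|t-m|\le2/\lambda.
\end{equation}

\emph{Step 2: the construction.} The clean label is always $+1$. An instance consists of a uniform identifier $\tau\in[0,1]$ and signs $\omega_{ij}$, for $i\in\{0,1\}$ and $j\le N_i$. These are all independent, with $\PP(\omega_{ij}=-1)=p_i$. Let $K=\lceil h^2\rceil$. Group $0$ consists of the classifiers $\omega_{0j}$. Group $1$ consists of the classifiers that output $-1$ if $\tau\in T$ and $\omega_{1j}$ otherwise, where $j\le N_1$ and $T\subset[0,1]$ has at most $K$ elements.

Every classifier in group $i$ has risk $p_i$. On $d$ points, the class realizes at most $(N_0+N_1)(ed/K)^K$ patterns. This is less than $2^d$ for small $c_0$, so the VC dimension is at most $d$. We let the ERM rule break ties in favor of the better group, namely group $0$.

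\emph{Step 3: the gap.} On clean data the set $T$ cannot help, so the smallest training errors of the two groups are distributed as independent $M_0$ and $M_1$. Let $\tilde M_0$ and $\tilde M_1$ be their noisy counterparts. Then
\[
\E\Delta_n=\lambda\big[\PP(\tilde M_1<\tilde M_0)-\PP(M_1<M_0)\big].
\]
The noisy errors of the $\omega_{1j}$ are independent fair coins, and they are independent of the flips. The smallest noisy training error $M_1'$ among the $\omega_{1j}$ thus has the law of $M_1$. Let $H$ be the number of errors that the first minimizer makes on flipped examples. Given $M_1'$, it has law $\Bin(M_1',\rho)$. The identifiers are almost surely distinct, so $T$ can remove up to $K$ of these errors. Hence $\tilde M_1\le M_1'-\min\{H,K\}$.

Given the flips, the identifiers and all $\omega_{1j}$, the noisy errors in group $0$ are independent, with probability $p_0$ or $1-p_0\ge p_0$. Conditionally, $\tilde M_0$ therefore stochastically dominates $M_0$. Taking $M_0$ independent of $(M_1',H)$, we obtain
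\[
\E\Delta_n\ge\lambda\,\PP\big(M_1'-\min\{H,K\}<M_0\le M_1'\big).
\]
Let $K'=\min\{K,\lfloor1/\lambda\rfloor\}\ge1$. By \eqref{eq:local}, the event $|M_1'-m|\le1/\lambda$ has probability at least $c$. On this event $M_1'\ge n/3$, and the conditional probability above, given $(M_1',H)$, is at least $c\lambda\min\{H,K'\}$. Moreover,
\[
\E[\min\{H,K'\}\mid M_1']\ge K'\big(1-\E[e^{-H/K'}\mid M_1']\big)\ge K'\big(1-e^{-\rho M_1'/(2K')}\big)\ge c\min\{n\rho,K'\}.
\]
We conclude that $\E\Delta_n\ge c\lambda^2\min\{n\rho,h^2,1/\lambda\}$, which is the claim.
\end{proof}

\subsection{Proof for Lemma \ref{lem:many}}

Let $\bar\Phi$ be the upper tail of the standard normal law. We use the following consequence of Cram\'er's theorem for bounded summands \citep{feller}. If $\Sigma$ is a sum of independent $\{-1,+1\}$-valued variables whose variance $\sigma^2$ exceeds an absolute constant, then
\begin{equation}\label{eq:cramer}
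\PP(\Sigma-\E\Sigma>x\sigma)\asymp\bar\Phi(x)\qquad\text{for }0\le x\le\sigma^{1/3}.
\end{equation}

\begin{proof}
\emph{Step 1: the construction.} Let $b=1$ if $\alpha=1/2$, and let $b=\lfloor c_1\sqrt h\rfloor$ if $\alpha=3/4$, where $c_1$ is a small absolute constant. Set $\rho_0=1/(b\sqrt n)$. For $i=0,\dots,b$, let $\gamma_i=h/\sqrt n$ if $i$ is even and $\gamma_i=0$ if $i$ is odd. Define
\[
a_i=\frac{i}{2b},\qquad\sigma_i=\sqrt{1-a_i^2},\qquad x_i=\frac{3h-a_i^2-\sqrt n\gamma_i}{\sigma_i}\in[h,4h],\qquad N_i=\Big\lceil\frac1{\bar\Phi(x_i)}\Big\rceil.
\]
The label $Y$ is uniform. Given $Y=y$, the instance consists of independent signs $\omega_{ij}$, $j\le N_i$, with means $a_i+\gamma_iy$. Group $i$ consists of the classifiers $\omega_{ij}$, each of which has risk $(1-\gamma_i)/2$. The class has at most $(b+1)e^{Ch^2}\le2^d$ members, so its VC dimension is at most $d$.

\emph{Step 2: the best score in each group.} On clean data, ERM maximizes the score $n^{-1/2}\sum_kY_kf(X_k)$. On noisy data, it maximizes the same expression with $\tilde Y_k$. Let $U=n^{-1/2}\sum_kY_k$, let $J\sim\Bin(n,\rho_0/2)$ be the number of flips, and let $\tilde U=U+2J/\sqrt n$.

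Condition on all clean and noisy labels, and suppose that $|U|\le h$ and $J\le\sqrt n$. The scores of different classifiers are then independent. In group $i$, the clean score has mean $a_iU+\sqrt n\gamma_i$, and the noisy score has mean $a_i\tilde U+\sqrt n\gamma_i+O(h/\sqrt n)$. Both have variance
\[
\sigma_i^2-\gamma_i^2-2a_i\gamma_iU/\sqrt n=\sigma_i^2+O(h^2/n).
\]
Define
\[
\mu_i(u)=3h+a_iu-a_i^2=3h+\frac{u^2}4-\frac{(i-bu)^2}{4b^2}.
\]
Let $\xi_i$ be the largest clean score in group $i$ minus $\mu_i(U)$. Let $\tilde\xi_i$ be the largest noisy score in group $i$ minus $\mu_i(\tilde U)$.

We have $n\ge d^3\ge(10h)^6$. For $|s|\le1$, the level $\mu_i(U)+s$ therefore lies $x_i+s/\sigma_i+O(h^{-2})$ standard deviations above the mean of a clean score, which is within the range of \eqref{eq:cramer}. A given score exceeds this level with probability $\asymp\bar\Phi(x_i+s/\sigma_i)$. Using $\bar\Phi(x+s)\le e^{-xs}\bar\Phi(x)$ for $x,s\ge0$, we get, for $0\le s\le1$,
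\[
\PP(\xi_i>s)\le CN_i\bar\Phi(x_i+s)\le Ce^{-hs},\qquad
\PP(\xi_i\le-s)\le\exp\big(-cN_i\bar\Phi(x_i-s)\big)\le\exp(-ce^{hs/2}).
\]
The same calculation applies to the noisy scores. Thus, conditionally on the labels,
\begin{equation}\label{eq:super}
\PP(|\xi_i|>s)+\PP(|\tilde\xi_i|>s)\le Ce^{-hs/2}\qquad\text{for }0\le s\le1.
\end{equation}

\emph{Step 3: the case $\alpha=1/2$.} Here there are two groups, and $\mu_1(u)-\mu_0(u)=u/2-1/4$. Let $d\to\infty$, with any $n\ge d^3$. Then $U$ converges in law to a standard normal, while $\tilde U-U\to1$ and $\xi_i,\tilde\xi_i\to0$ in probability. The probability that group $1$ is selected tends to $\bar\Phi(1/2)$ on clean data and to $\bar\Phi(-1/2)$ on noisy data. These limits differ by more than $1/3$, so $\E\Delta_n\ge h/(6\sqrt n)$ for $d\ge d_0$.

\emph{Step 4: the case $\alpha=3/4$.} If $|bu-i|\le1/4$, then $\mu_i(u)-\mu_{i'}(u)\ge|i-i'|/(8b^2)$ for all $i'$. Hence, when $|bU-i|\le1/4$, group $i$ strictly wins on clean data provided that $|\xi_i|\le1/(20b^2)$ and $|\xi_{i'}|\le|i-i'|/(20b^2)$ for all $i'\ne i$. By \eqref{eq:super}, this fails with conditional probability at most
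\[
C\sum_{r\ge1}\exp\Big(-\frac{hr}{40b^2}\Big)\le\frac14
\]
if $c_1$ is small. The same statement holds on noisy data when $|b\tilde U-i|\le1/4$.

Consider the event that $|bU-i|\le1/8$ for some even $i\in\{0,\dots,b-1\}$ and that $|b(\tilde U-U)-1|\le1/8$. The first condition places $U$ in a union of at most $b$ disjoint intervals in $[-1,1]$ of total length at least $1/8$. By the Berry--Esseen theorem, it has probability at least $0.03-Cb/\sqrt n$. The variable $b(\tilde U-U)$ has mean $1$ and variance at most $2b/\sqrt n$. By Chebyshev's inequality, the event thus has probability at least $0.02$ for $d\ge d_0$.

On this event, $|U|\le h$ and $J\le\sqrt n$. With conditional probability at least $1/2$, the clean estimator lies in the even group $i$ and the noisy estimator lies in the odd group $i+1$. In that case $\Delta_n=h/(2\sqrt n)$, and so $\E|\Delta_n|\ge c\sqrt{d/n}$.
\end{proof}

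\end{document}
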